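\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\op}{_{\rm op}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Overfitting in smooth convex generalized linear models\\ with a deterministic data matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact theories of overfitting in regression with $N$ samples and $p=O(N)$ covariates average over an ensemble of data matrices, whereas an analyst has one matrix. We prove a theory that conditions on this matrix. It covers maximum likelihood and ridge-penalized estimation with strictly convex losses of bounded curvature, which includes linear, logistic and probit regression but not Poisson or Cox regression. The problem is compared with a weighted linear regression on the same matrix, whose parameters solve five equations per sample, of adaptive Thouless--Anderson--Palmer type. Under a stability condition on the matrix, any bounded solution gives the joint law of fitted value and outcome for all but $o(N)$ samples, provided that the off-diagonal entries of four explicit matrices vanish in a fourth-power norm. No randomness or symmetry of the data matrix is needed. Now let the true coefficients be fixed, the ridge penalty positive, and the norm of the matrix and the variance of the score bounded. Then a solution always exists. It is asymptotically exact for all such models, misspecified ones included, if and only if all weighted hat matrices are asymptotically diagonal in that norm, and it then gives the bias and covariance of the estimator. For Gaussian true coefficients we characterize the matrices for which the ridge theory reduces to scalar equations that involve only the spectrum.
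\end{abstract}

\section{Introduction}

A generalized linear model (GLM) relates an outcome $s_i$ to covariates $x_i\in\R^p$ through a linear predictor $x_i\cdot\beta$. When $p$ is comparable to the number $N$ of samples, the maximum likelihood (ML) and maximum a posteriori (MAP) estimates of $\beta$ are biased, and they are noisier than classical theory predicts. Correcting them requires a quantitative theory, and any such theory has to assume something about the covariates. In an application the $N\times p$ data matrix $X$ is known exactly, and classical regression theory conditions on it. High-dimensional theory has mostly replaced it by a random ensemble.

Coolen, Sheikh, Mozeika, Aguirre-Lopez and Antenucci \cite{CSM} identified the assumptions on the data matrix as the main obstacle to applications. Using the replica method, they treated independent rows with population covariance $A$ and randomly drawn true coefficients. They found that the form of the relation between true and inferred coefficients is the same for all GLMs, and that it resembles linear regression. Their correction formulae require $A$ to be estimated. Rigorous results of this kind are known for Gaussian rows \cite{DM,TAH,SC,Lou}, for rotationally invariant matrices \cite{GAK}, following \cite{Kab}, and for various ensembles with independent non-Gaussian rows \cite{MS,Wen,ZLTL}. All of them rely on the randomness of $X$, so they do not say whether a particular matrix behaves as predicted.

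Much less is known about deterministic matrices. Dudeja, Lu and Sen \cite{DLS,DSL} proved universality of message passing and of regularized linear regression for matrices that are deterministic up to random signs, under entrywise bounds of order $N^{-1/2+\epsilon}$. Wang, Zhong and Fan \cite{WZF} obtained related results for message passing. Gorini, Jones, Kunisky and Pesenti \cite{GJKP} analysed first-order methods through the limiting traffic distribution of a matrix, and computed it for some deterministic delocalized matrices. In statistics, Huber \cite{Hub} settled when least squares is asymptotically normal for a fixed design. Lei, Bickel and El Karoui \cite{LBK} gave sufficient conditions for coordinatewise normality of robust linear regression with fixed design and $p$ proportional to $N$, without equations for the variances. To our knowledge, no rigorous theory gives the bias and variance of, say, logistic regression with given coefficients on a given matrix in this regime.

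Statistical physics has long had a candidate. The adaptive Thouless--Anderson--Palmer (TAP) approach of Opper and Winther \cite{OW} assigns order parameters to each sample and computes them from the actual matrix. Malzahn and Opper \cite{MO}, and later Takahashi and Kabashima \cite{TK}, combined it with replica averages over resampled data. These derivations assume that the cavity fields are Gaussian.

In this paper we prove equations of this type for ML and MAP estimation, for strictly convex losses with bounded second derivative and Gaussian or flat priors. There are three results.
\begin{itemize}
\item Theorem \ref{thm:main} attaches a single number, the defect, to any bounded trial solution of the equations. If the defect tends to zero and $X$ satisfies a stability condition, then the trial solution describes the fitted values of all but $o(N)$ samples. The true coefficients may be fixed or Gaussian.
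\item Theorem \ref{thm:fixed} concerns fixed true coefficients, a positive ridge penalty, matrices of bounded norm and scores of bounded variance. A solution then always exists. It is asymptotically exact for all such models, misspecified ones included, if and only if the weighted hat matrices of $X$ are asymptotically diagonal. This condition involves neither the model nor the truth.
\item Theorem \ref{thm:iso} concerns Gaussian true coefficients and matrices of bounded norm. It identifies a class of matrices on which any solution of four scalar equations, involving only the spectrum, is asymptotically exact. For ridge estimation no larger class has this property. For ML estimation the scalar equations are those of \cite{CSM}.
\end{itemize}

The proof uses a memory-free message passing iteration \cite{RSF,CO}, started at the fixed point of its state evolution in the spirit of \cite{Bol,DM}. The new ingredient is a proof of state evolution that uses only the randomness of the outcomes and true coefficients. The iteration matrix needs bounded norm and entries that vanish on average, at any rate. The argument rests on Gaussian integration by parts, as in second-order Poincar\'e inequalities \cite{Cha,NP}. Its matrix estimates are related to freeness over the diagonal \cite{Au}.

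Section 2 sets up the equations and states the general theorem. Section 3 treats the link between fixed true coefficients and their estimates. Section 4 applies the theory to specific classes of matrices, and Section 5 discusses its limits. The proofs are in the appendices.

\section{General theory of GLM regression on a given matrix}

\subsection{Definitions and notation}

All objects depend on $N$, limits are taken as $N\to\infty$, and $L\geq2$ is a constant. The matrix $X$ is deterministic, with rows $x_i$ and $p\leq LN$ columns. In the notation of \cite{CSM}, $x_i=z_i/\sqrt p$. The true parameter vector $\beta^\star$ is Gaussian, and its covariance may be zero. The true linear predictors are $y=X\beta^\star+o$, where the deterministic vector $o$ allows for model mismatch. We assume
\[
\|\Cov\beta^\star\|\op\leq L,\qquad \|\Cov y\|\op\leq L,\qquad |\E y|^2\leq LN .
\]
The outcomes are $s_i=\mathsf s(y_i,\omega_i)$, where the $\omega_i$ are standard normal and independent of each other and of $\beta^\star$. They take values in a closed subset of a fixed Euclidean space. We study
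\begin{equation}
\hat\beta=\operatorname*{argmin}_\beta\Big\{\sum_{i=1}^N\ell(s_i,x_i\cdot\beta)+\tfrac12\beta\cdot\Omega\beta\Big\},\qquad \Omega\succeq0. \label{eq:map}
\end{equation}
With $\ell$ a negative log-likelihood, $\Omega=0$ gives ML and $\Omega=2\eta I$ gives MAP with an $L2$ prior. Write $\psi=\partial_\xi\ell(s,\xi)$ for the score and $\psi'=\partial_\xi\psi$. We use two conditions.

\medskip\noindent
{\bf (M)} The functions $\psi,\psi'$ are continuous in $(s,\xi)$, with $0<\psi'\leq L$. The map $y\mapsto\mathsf s(y,\omega)$ is continuous in probability, and $\E\,\psi(\mathsf s(y,\omega),0)^4\leq L(1+y^4)$ for all $y\in\R$.

\medskip\noindent
{\bf (R)} For all $u\in\R^p$ and all sets $\mathcal I$ of at least $(1-1/L)N$ samples,
\[
|u|^2+|Xu|^2\leq L\Big(\sum_{i\in\mathcal I}(x_i\cdot u)^2+u\cdot\Omega u\Big).
\]

\noindent
The model condition (M) holds for linear, logistic, probit and proportional odds regression, with $\mathsf s$ the quantile transform. The stability condition (R) is automatic, after enlarging $L$, if $\eta>0$ and $\|X\|\op$ is bounded. For ML it says that no direction is determined by a small fraction of the samples.

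For $\tau\geq0$ let $f(\tau,h,s)$ be the unique solution of $f=\psi(s,h-\tau f)$. It is the score of a sample that sees the cavity field $h$ with susceptibility $\tau$, and $h-\tau f$ is the corresponding fitted value. We have $\partial_hf=\psi'/(1+\tau\psi')$ and $|f|\leq|\psi(s,h)|$.

For a matrix $M$, possibly random, we put
\[
\|M\|_q=\Big(\frac1N\sum_{i,j}\E|M_{ij}|^q\Big)^{1/q},
\]
and $\off M$ is $M$ with its diagonal set to zero. If $M$ has $O(N)$ rows and bounded operator norm, then $\|M\|_4\to0$ holds exactly when all but $o(N)$ rows have uniformly vanishing entries. We write $d(V,V')$ and $W_2(V,V')$ for the bounded Lipschitz and the quadratic Wasserstein distances between the laws of $V$ and $V'$.

\subsection{The equivalent linear model and its order parameters}

To each sample we assign five numbers: $\tau_i,\lambda_i,D_i\geq0$ and $b_i,c_i\in\R$. Put $\rho_i=1+\lambda_i\tau_i$ and $a_i=\lambda_i/\rho_i$. We regard $b$ as a vector and $\tau,\rho,a,c,D$ and $\Lambda=\diag(\lambda_i)$ as diagonal matrices. Define
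\[
G=X(\Omega+X\T\Lambda X)^{-1}X\T,\qquad H=(\Omega+X\T\Lambda X)^{-1}X\T\rho,\qquad J=\tau\rho-\rho G\rho .
\]
For any $e\in\R^N$, the vector $\beta=-He$ solves the weighted least squares problem in which the $i$th loss is $\frac12\lambda_i\xi^2+\rho_ie_i\xi$. Its scores $f'=\Lambda X\beta+\rho e$ and cavity fields $h=X\beta+\tau f'$ satisfy
\begin{equation}
h=Je,\qquad f'=ah+e,\qquad X\T f'+\Omega\beta=0 . \label{eq:lin}
\end{equation}
In particular $f'\cdot X\beta\leq0$. With $\kappa_i=a_i(1-a_i\tau_i)\geq0$ and
\[
Q_i(h,e)=(a_ih+e)\big((1-a_i\tau_i)h-\tau_ie\big)=\kappa_ih^2+(1-2a_i\tau_i)he-\tau_ie^2,
\]
this reads
\begin{equation}
\sum_iQ_i\big((Je)_i,e_i\big)\leq0\qquad\text{for all }e\in\R^N. \label{eq:Q}
\end{equation}

Let $\omega^\circ$ be a standard Gaussian vector, independent of everything else. The \emph{equivalent linear model} is
\begin{equation}
e^\circ=b+cy+D^{1/2}\omega^\circ,\qquad \beta^\circ=-He^\circ,\qquad h^\circ=Je^\circ .
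\end{equation}
The vectors $\beta^\star,y,\beta^\circ,h^\circ$ are jointly Gaussian. The part of the true score that this model leaves unexplained is
\[
r_i(h,y,s)=f(\tau_i,h,s)-a_ih-b_i-c_iy,\qquad r_i^\circ=r_i(h^\circ_i,y_i,s_i).
\]
The \emph{order parameter equations} are, for every $i$,
\begin{equation}
J_{ii}=0,\qquad a_i=\E\,\partial_hf(\tau_i,h_i^\circ,s_i),\qquad \E r_i^\circ=\Cov(r_i^\circ,y_i)=0,\qquad \E (r_i^\circ)^2=D_i , \label{eq:TAP}
\end{equation}
with $c_i=0$ if $y_i$ is deterministic. By the Sherman--Morrison formula, the first equation makes $\tau_i$ the leave-one-out susceptibility of the linear model. The others match the slope, mean and variance of its scores to those of the GLM. Let $\Pi_i$ be the $L^2$ projection onto the span of $1,h_i^\circ,y_i$. Gaussian integration by parts shows that (\ref{eq:TAP}) implies $\Pi_ir_i^\circ=0$.

\subsection{Validity in the regime $p=O(N)$}

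We call a sequence of parameter sets \emph{admissible} if, for some constant $L$,
\[
\tau_i,\lambda_i,D_i,|c_i|\leq L,\qquad |b|^2\leq LN,\qquad \Omega+X\T\Lambda X\succeq(I+X\T X)/L .
\]
Then $G,H,J$ have bounded operator norms. The parameters need not solve (\ref{eq:TAP}) exactly. Their \emph{defect} is
\begin{align}
\delta={}&\|J\|_4+\|\off\Cov(h^\circ)\|_4+\|\off\Cov(h^\circ,y)\|_4+\|\off\Cov(y)\|_4\nonumber\\
&+\frac1N\sum_i\Big\{\E(\Pi_ir_i^\circ)^2+\big(\sqrt{\E (r_i^\circ)^2}-\sqrt{D_i}\big)^2\Big\}.
\end{align}
It can be computed from $X$ and the assumed model without solving (\ref{eq:map}). For an exact solution only four off-diagonal norms remain. If $y$ is also deterministic, only $\|\off J\|_4$ and $\|\off JDJ\|_4$ remain.

\begin{theorem}\label{thm:main}
Assume (M) and (R), and take admissible parameters with $\delta\to0$. With probability tending to one the minimizer $\hat\beta$ exists and is unique. Set it to zero otherwise, and put $\hat h_i=x_i\cdot\hat\beta+\tau_i\psi(s_i,x_i\cdot\hat\beta)$. Then:
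\begin{enumerate}
\item[(a)] $N^{-1}\sum_i d\big((\hat h_i,y_i,s_i),(h_i^\circ,y_i,s_i)\big)\to0$.
\item[(b)] If also $\|H\|_4\to0$, then $N^{-1}\sum_\mu d\big((\hat\beta_\mu,\beta^\star_\mu),(\beta^\circ_\mu,\beta^\star_\mu)\big)\to0$.
\item[(c)] For bounded Lipschitz $\phi$, $N^{-1}\sum_i[\phi(\hat h_i,y_i,s_i)-\E\phi(h_i^\circ,y_i,s_i)]\to0$ in probability. The analogous statement holds for the pairs in (b), under the hypothesis of (b).
\item[(d)] If $\Omega\succeq I/L$ and $\|X\|\op\leq L$, then $|\E\hat\beta-\E\beta^\circ|^2=o(N)$, and the covariance matrices of $(\hat\beta,\beta^\star)$ and $(\beta^\circ,\beta^\star)$ differ by $o(N)$ in nuclear norm.
\end{enumerate}
\end{theorem}

Since $x_i\cdot\hat\beta=\hat h_i-\tau_if(\tau_i,\hat h_i,s_i)$, part (a) determines the joint law of fitted value, true predictor and outcome. The resemblance to linear regression noted in \cite{CSM} thus becomes an equivalence, on the data matrix itself. The theorem is proved in Appendices \ref{app:tools}--\ref{app:main}.

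\section{Link between true and inferred association parameters}

\subsection{Fixed true parameters}

Let $\Omega=2\eta I$ with $\eta>0$ fixed, and let $\|X\|\op\leq L$. Write $G(\Lambda)$ to show the dependence of $G$ on the weights. We call $X$ \emph{incoherent} if
\begin{equation}
\sup_{0\preceq\Lambda\preceq L'I}\|\off G(\Lambda)\|_4\to0\qquad\text{for every constant }L', \label{eq:inc}
\end{equation}
where $\Lambda$ ranges over diagonal matrices. By rescaling, this property does not depend on $\eta$. It restricts neither the leverages nor the spectrum, and it requires no limit of either to exist. We add one condition on the model.

\medskip\noindent
{\bf (V)} $\Var\psi(\mathsf s(y,\omega),\xi)\leq L$ for all $y,\xi\in\R$.

\medskip\noindent
It holds for linear regression and for every bounded score, hence for logistic and proportional odds regression.

\begin{theorem}\label{thm:fixed}
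Let $\beta^\star$ be deterministic, $\Omega=2\eta I$ with $\eta>0$, and $\|X\|\op\leq L$.
\begin{enumerate}
\item[(i)] Under (M) and (V), the equations (\ref{eq:TAP}) have an admissible solution for every $X$.
\item[(ii)] If $X$ is incoherent, every admissible solution has $\delta\to0$, so that under (M) Theorem \ref{thm:main} applies.
\item[(iii)] If $X$ is not incoherent, there are a model satisfying (M) and (V) and a bounded sequence of predictors $y_i$ for which (\ref{eq:TAP}) has a unique solution and conclusion (a) of Theorem \ref{thm:main} fails. The model is weighted least squares with $\pm1$ errors.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:fixed}. Within this class, therefore, a matrix on which weighted linear regression has Gaussian cavity fields also has Gaussian cavity fields for every nonlinear model.

\subsection{Bias and noise}

For an incoherent matrix in the setting of Theorem \ref{thm:fixed}, part (d) of Theorem \ref{thm:main} gives
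\begin{equation}
\E\hat\beta\approx-Hb,\qquad \Cov\hat\beta\approx HDH\T ,
\end{equation}
in the norms stated there. The expectation is over the outcomes only. These formulae hold for each $\beta^\star$, including one that is aligned with special directions of $X$.

If instead $\beta^\star\sim\mathcal N(0,S^2I)$ and $o=0$, the equivalent linear model is
\[
\beta^\circ=-HcX\beta^\star-Hb-HD^{1/2}\omega^\circ .
\]
Whenever Theorem \ref{thm:main}(d) applies, $-HcX$ and $HDH\T$ take over the roles of the bias and noise matrices of \cite{CSM}. They are computed from $X$, $S$ and the model, and no population covariance has to be estimated.

\section{Applications to specific data matrices}

\subsection{Matrices for which only the spectrum matters}

Let $\|X\|\op\leq L$ and $p/N\to\zeta>0$. Suppose that the eigenvalue distribution of $XX\T$ converges, and let $\langle\cdot\rangle$ denote averages of a variable $k$ over the limit. We call $X$ \emph{isotropic} if
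\begin{equation}
\|(XX\T)^n-\langle k^n\rangle I\|_4\to0\qquad\text{for every }n\geq1 .
\end{equation}
Take $\beta^\star\sim\mathcal N(0,S^2I)$ with $S\geq0$, and $y=X\beta^\star+\beta_0^\star\one$ with $\beta_0^\star$ fixed. We fit $\beta$ with penalty $\eta|\beta|^2$, together with an unpenalized intercept. The intercept enters (\ref{eq:map}) as an extra column $\one/\sqrt N$.

The scalar theory has as unknowns $\tau\geq0$ and the mean, variance and covariance with $y$ of a variable $h$. Here $(h,y)$ is a Gaussian pair with $y\sim\mathcal N(\beta_0^\star,S^2\langle k\rangle)$, independent of $\omega$. Put $f=f(\tau,h,\mathsf s(y,\omega))$, $a=\E\partial_hf$, $\rho=1/(1-a\tau)$ and $\lambda=a\rho$. Define $b,c,D$ by the last three equations of (\ref{eq:TAP}), and let $j(k)=\tau\rho-\rho^2k/(2\eta+\lambda k)$, with $0/0=0$. The equations are
\begin{equation}
\E f=0,\qquad\langle j\rangle=0,\qquad\Cov(h,y)=cS^2\langle kj\rangle,\qquad\Var h=\langle j^2(D+c^2S^2k)\rangle. \label{eq:scalar}
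\end{equation}

\begin{theorem}\label{thm:iso}
In this setting assume (M). If $\eta=0$, assume also (R) for the matrix with the intercept column.
\begin{enumerate}
\item[(i)] If $X$ is isotropic, any solution of (\ref{eq:scalar}), used for all samples, is admissible and has $\delta\to0$. Theorem \ref{thm:main} applies, and in (a) the triple $(h_i^\circ,y_i,s_i)$ may be replaced by $(h,y,\mathsf s(y,\omega))$.
\item[(ii)] Let $\eta>0$. If this form of (a) holds for $S=0$ and the models $\psi=\lambda\xi-s$, $s=\sgn\omega$, for all $\lambda>0$, then $X$ is isotropic.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:iso}. Suppose that $XX\T$ is a fixed multiple of a projection whose diagonal entries tend uniformly to $\zeta$ and whose other entries tend uniformly to zero, at any rate. Then $X$ is isotropic. An explicit example with $\zeta=\frac12$ is $XX\T=I+M/\sqrt{N-1}$, where $M$ is the Paley conference matrix of order $N$ and $N-1$ is a prime congruent to $1$ modulo $4$.

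\subsection{Maximum likelihood regression}

For $\eta=0$ we have $j(0)=\tau\rho$ and $j(k)=-1/a$ for $k>0$, so $\langle j\rangle=0$ means $a\tau=\zeta$. Write $y-\E y=S\langle k\rangle^{1/2}y_0$ and $h-\E h=wy_0+vz$, with $y_0,z$ independent standard normal. The third equation of (\ref{eq:scalar}) gives $\Cov(f,y)=0$. The fourth gives $v^2=D\tau^2/(\zeta(1-\zeta))$, and then $\E f^2=a^2v^2+D=\zeta v^2/\tau^2$. In terms of the fitted value $\xi=h-\tau f$ we obtain
\begin{equation}
\E(\xi-h)^2=\zeta v^2,\qquad \E\,\partial_h\xi=1-\zeta,\qquad \E[y_0\xi]=w,\qquad \E f=0 .
\end{equation}
These are the ML equations of \cite{CSM}, with $\tau=\tilde u^2$ and the third equation in its form before integration by parts. So under (M), whenever they have a solution, they hold for each individual isotropic matrix that satisfies (R).

\subsection{Heterogeneous covariates}

Incoherence is typical for a wide class of matrices whose rows all have different laws.

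\begin{proposition}\label{prop:ex}
Let $\eta>0$, $p/N\to\zeta>0$ and $x_i=F_i(g_i)/\sqrt p$. Here the $g_i$ are independent standard Gaussian vectors and the $F_i$ are odd $L$-Lipschitz maps into $\R^p$. Almost surely $X$ has bounded norm and is incoherent, and $\|H\|_4\to0$ uniformly over bounded $\Lambda$ and $\tau$.
\end{proposition}

For such a matrix, Theorem \ref{thm:fixed} gives all four conclusions of Theorem \ref{thm:main} conditionally on $X$. This remains true if $\beta^\star$ is chosen after seeing $X$.

\section{Discussion}

For smooth convex losses, the average over data matrices can be removed from the theory of overfitting. In its place one has a condition on the matrix at hand, together with equations computed from that matrix. For ridge estimation with fixed true coefficients, bounded matrix norm and bounded score variance, the condition is necessary as well as sufficient.

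The results have limits. They are asymptotic, come without rates, and allow $o(N)$ exceptional samples and coefficients. Bounded curvature excludes Poisson and Cox regression. Auxiliary parameters other than an intercept are held fixed. We have proved existence of solutions only in the setting of Theorem \ref{thm:fixed}, so elsewhere, and in particular for ML, it is a hypothesis. We do not claim that solutions are unique. Finally, the order parameters depend on the law of the true predictors. Estimating them from the outcomes, for a fixed unknown $\beta^\star$, is the step that remains before the bias can be removed on a given matrix.

\begin{thebibliography}{99}\small
\bibitem{CSM} Coolen A C C, Sheikh M, Mozeika A, Aguirre-Lopez F and Antenucci F 2020 Replica analysis of overfitting in generalized linear regression models, arXiv:2004.06329
\bibitem{DM} Donoho D and Montanari A 2016 High dimensional robust M-estimation: asymptotic variance via approximate message passing \emph{Probab. Theory Relat. Fields} {\bf 166} 935
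\bibitem{TAH} Thrampoulidis C, Abbasi E and Hassibi B 2018 Precise error analysis of regularized M-estimators in high dimensions \emph{IEEE Trans. Inf. Theory} {\bf 64} 5592
\bibitem{SC} Sur P and Cand\`es E J 2019 A modern maximum-likelihood theory for high-dimensional logistic regression \emph{Proc. Natl Acad. Sci.} {\bf 116} 14516
\bibitem{Lou} Loureiro B \emph{et al} 2021 Learning curves of generic features maps for realistic datasets with a teacher-student model \emph{NeurIPS}
\bibitem{GAK} Gerbelot C, Abbara A and Krzakala F 2020 Asymptotic errors for teacher-student convex generalized linear models, arXiv:2006.06581
\bibitem{Kab} Kabashima Y 2008 Inference from correlated patterns: a unified theory for perceptron learning and linear vector channels \emph{J. Phys.: Conf. Ser.} {\bf 95} 012001
\bibitem{MS} Montanari A and Saeed B 2022 Universality of empirical risk minimization \emph{COLT}
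\bibitem{Wen} Wen G G, Hu H, Lu Y M, Fan Z and Misiakiewicz T 2025 When does Gaussian equivalence fail and how to fix it, arXiv:2512.03325
\bibitem{ZLTL} Zhang T, Louart C, Tiomoko M and Liao Z 2026 An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization, arXiv:2611.27754
\bibitem{DLS} Dudeja R, Lu Y M and Sen S 2023 Universality of approximate message passing with semirandom matrices \emph{Ann. Probab.} {\bf 51} 1616
\bibitem{DSL} Dudeja R, Sen S and Lu Y M 2024 Spectral universality in regularized linear regression with nearly deterministic sensing matrices \emph{IEEE Trans. Inf. Theory} {\bf 70}
\bibitem{WZF} Wang T, Zhong X and Fan Z 2024 Universality of approximate message passing algorithms and tensor networks \emph{Ann. Appl. Probab.} {\bf 34}
\bibitem{GJKP} Gorini N, Jones C, Kunisky D and Pesenti L 2026 Universality of first-order methods on random and deterministic matrices, arXiv:2604.11729
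\bibitem{Hub} Huber P J 1973 Robust regression: asymptotics, conjectures and Monte Carlo \emph{Ann. Statist.} {\bf 1} 799
\bibitem{LBK} Lei L, Bickel P J and El Karoui N 2018 Asymptotics for high dimensional regression M-estimates: fixed design results \emph{Probab. Theory Relat. Fields} {\bf 172} 983
\bibitem{OW} Opper M and Winther O 2001 Adaptive and self-averaging Thouless--Anderson--Palmer mean-field theory for probabilistic modeling \emph{Phys. Rev. E} {\bf 64} 056131
\bibitem{MO} Malzahn D and Opper M 2003 An approximate analytical approach to resampling averages \emph{J. Mach. Learn. Res.} {\bf 4} 1151
\bibitem{TK} Takahashi T and Kabashima Y 2020 Semi-analytic approximate stability selection for correlated data in generalized linear models \emph{J. Stat. Mech.} 093402
\bibitem{RSF} Rangan S, Schniter P and Fletcher A K 2019 Vector approximate message passing \emph{IEEE Trans. Inf. Theory} {\bf 65} 6664
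\bibitem{CO} \c{C}akmak B and Opper M 2019 Memory-free dynamics for the Thouless--Anderson--Palmer equations of Ising models with arbitrary rotation-invariant ensembles of random coupling matrices \emph{Phys. Rev. E} {\bf 99} 062140
\bibitem{Bol} Bolthausen E 2014 An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model \emph{Commun. Math. Phys.} {\bf 325} 333
\bibitem{Cha} Chatterjee S 2009 Fluctuations of eigenvalues and second order Poincar\'e inequalities \emph{Probab. Theory Relat. Fields} {\bf 143} 1
\bibitem{NP} Nourdin I and Peccati G 2012 \emph{Normal Approximations with Malliavin Calculus} (Cambridge University Press)
\bibitem{Au} Au B, C\'ebron G, Dahlqvist A, Gabriel F and Male C 2021 Freeness over the diagonal for large random matrices \emph{Ann. Probab.} {\bf 49} 157
\bibitem{Pis} Pisier G 1986 Probabilistic methods in the geometry of Banach spaces \emph{Lecture Notes in Math.} {\bf 1206} 167
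\end{thebibliography}

\appendix

\section{Gaussian calculus for matrices with small entries}\label{app:tools}

Matrices below may be random and have $O(N)$ rows and columns. We call $M$ \emph{bounded} if $\|M\|\op\leq C$ almost surely, \emph{negligible} if $\|M\|_2\to0$, and \emph{flat} if it is bounded and $\|M\|_4\to0$. The entrywise product is written $\odot$. Expectations do not increase these norms, and H\"older's inequality gives the following rules.
\begin{enumerate}
\item[(F1)] A bounded matrix has $\|M\|_4\leq C$. A bounded negligible matrix is flat.
\item[(F2)] The product of a negligible and a bounded matrix is negligible.
\item[(F3)] If $M$ is flat and $M'$ is bounded, then $M\odot M'$ is negligible.
\item[(F4)] Flatness is preserved under multiplication by a matrix with bounded absolute row and column sums. Examples are bounded diagonal matrices and entrywise products of two bounded matrices.
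\end{enumerate}

Let $\gamma$ be a standard Gaussian vector, $\gamma'$ an independent copy, and $\gamma_\vartheta=\vartheta\gamma+\sqrt{1-\vartheta^2}\gamma'$. For vector-valued functions $u,u'$ of $\gamma$, with Jacobians $\nabla u,\nabla u'$, put
\[
U(u)=\int_0^1\E_{\gamma'}(\nabla u)(\gamma_\vartheta)\,d\vartheta,\qquad\Gamma(u,u')=U(u)(\nabla u')\T .
\]
We use three standard facts \cite{NP,Pis}. They hold for smooth functions that grow polynomially together with their gradients.
\begin{enumerate}
\item[(G1)] $\Cov(u,u')=\E\Gamma(u,u')$. In particular, $\Cov u$ is bounded if $\nabla u$ is.
\item[(G2)] For scalar $F$, $\E(F-\E F)^4\leq C\,\E|\nabla F|^4$.
\item[(G3)] Let $V$ have fixed dimension, and let $V'$ be Gaussian with the same mean and covariance. Then $|\E\phi(V)-\E\phi(V')|\leq C\sup|\nabla^2\phi|\;\E|\Gamma(V,V)-\Cov V|$.
\end{enumerate}

A \emph{factor} is a bounded diagonal matrix $\Delta=\diag\chi(\gamma)$ such that $\nabla\chi$ is bounded. It is \emph{centred} if $|\E\chi|^2=o(N)$. A \emph{word} is a product of boundedly many factors and bounded deterministic matrices. Each occurrence of a factor splits a word as $W=W_1\Delta W_2$. We call $W_1$ its prefix and $W_2$ its suffix.

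\begin{lemma}\label{lem:word}
Let $W$ be a word.
\begin{enumerate}
\item[(i)] If every factor has a flat prefix or a flat suffix, then $W-\E W$ is flat.
\item[(ii)] If every factor has a flat prefix and $\Delta_0$ is a centred factor, then $\E[\Delta_0W]$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
Each factor contributes $\sum_l(W_1)_{il}(W_2)_{lj}\nabla\chi_l$ to $\nabla W_{ij}$. The squared norm of this vector is at most $C\sum_l(W_1)_{il}^2(W_2)_{lj}^2$. By Cauchy--Schwarz,
\[
\sum_{ij}\Big(\sum_l(W_1)_{il}^2(W_2)_{lj}^2\Big)^2\leq C\sum_{ijl}(W_1)_{il}^4(W_2)_{lj}^2\leq C'\sum_{il}(W_1)_{il}^4 .
\]
The same bound holds with $W_2$ in place of $W_1$ on the right. Now (G2) gives (i).

For (ii) let $\Delta_0=\diag\chi_0$. Applying (G1) to $\chi_{0,i}$ and $W_{ij}$ gives
\begin{equation}
\E[\Delta_0W]=\E\Delta_0\,\E W+\sum_{\rm factors}\E\big[\big(W_1\odot\Gamma(\chi_0,\chi)\big)W_2\big]. \label{eq:ibp}
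\end{equation}
Every term is negligible by (F2) and (F3).
\end{proof}

These bounds depend only on the constants and the small norms in the hypotheses. We may therefore evaluate different factors at different copies $\gamma_\vartheta$, enlarging the Gaussian vector, and the conclusions are uniform in $\vartheta$.

Call $u(\gamma)$ a \emph{regular field} if $\nabla u$ is a sum of boundedly many words in which every factor has a flat prefix. Affine maps with bounded matrix are regular. If $u,u'$ are regular, Lemma \ref{lem:word}(i) applies to the words of $(\nabla u)(\gamma_\vartheta)(\nabla u')(\gamma)\T$. Averaging gives
\begin{equation}
\Gamma(u,u')-\Cov(u,u')\ \text{ is flat}. \label{eq:conc}
\end{equation}
Let $V_i$ collect the $i$th components of finitely many regular fields, and let $V_i'$ be Gaussian with the same mean and covariance. By (G2), $V_i-\E V_i$ has bounded fourth moments, so closeness on smooth test functions implies closeness in $W_2$. Thus (G3) and (\ref{eq:conc}) give
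\begin{equation}
\frac1N\sum_iW_2(V_i,V_i')^2\to0 . \label{eq:clt}
\end{equation}

\section{State evolution for a deterministic matrix}\label{app:SE}

Take admissible parameters with $\delta\to0$. Let $\omega'$ be one more independent standard Gaussian vector. Then $\beta^\star,y,\omega,\omega',\omega^\circ$ are affine functions, with bounded matrices, of a single standard Gaussian vector $\gamma$. Put $h^0=h^\circ$ and $w_i^t=(h_i^t,y_i,\omega_i,\omega_i')$. The four components are labelled by $\alpha\in\{h,y,\omega,\omega'\}$, so that $w^{t,\alpha}\in\R^N$.

Let $\tilde r_i:\R^4\to\R$ be smooth functions whose derivatives of orders one to three are bounded uniformly in $i$ and $N$. Assume
\begin{equation}
\E\tilde r_i(w_i^0)=\E\partial_h\tilde r_i(w_i^0)=\E\partial_y\tilde r_i(w_i^0)=0,\qquad\E\tilde r_i(w_i^0)^2=D_i. \label{eq:moments}
\end{equation}
For $t\geq0$ define
\begin{equation}
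\tilde r_i^t=\tilde r_i(w_i^t),\qquad h^{t+1}=J(b+cy+\tilde r^t),\qquad\beta^{t+1}=-H(b+cy+\tilde r^t). \label{eq:iter}
\end{equation}

\begin{lemma}\label{lem:SE}
For all fixed $t,n\geq0$:
\begin{enumerate}
\item[(i)] $N^{-1}\sum_iW_2(w_i^t,w_i^0)^2\to0$.
\item[(ii)] $|\E\tilde r^t|^2=o(N)$, and $\Cov(\tilde r^t)-D$, $\Cov(\tilde r^t,y)$ and $\Cov(\tilde r^t,\beta^\star)$ are negligible.
\item[(iii)] $N^{-1}\sum_i|\Cov(h_i^n,\tilde r_i^t)|\to0$.
\item[(iv)] If $H$ is flat, then $N^{-1}\sum_\mu W_2\big((\beta_\mu^{t+1},\beta^\star_\mu),(\beta^\circ_\mu,\beta^\star_\mu)\big)^2\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
All iterates have bounded Jacobians, so $R^{t,\alpha}=\diag(\partial_\alpha\tilde r_i(w_i^t))$ is a factor. For $0\leq m<t$ define the propagator
\[
P^{t,m}=JR^{t-1,h}J\cdots R^{m+1,h}J,\qquad P^{m+1,m}=J .
\]
The chain rule gives
\begin{equation}
\nabla h^t=B^t+\sum_{m<t}\sum_\alpha P^{t,m}R^{m,\alpha}B^{m,\alpha}. \label{eq:jac}
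\end{equation}
Here $B^0=\nabla h^0$, $B^t=Jc\nabla y$ for $t\geq1$, $B^{m,h}=B^m$, and $B^{m,\alpha}=\nabla w^{0,\alpha}$ for $\alpha\neq h$. These matrices are deterministic and bounded. Every prefix in (\ref{eq:jac}) is a propagator.

We prove by induction on $t$ that, for all $n\leq t$:
\begin{itemize}
\item the propagators $P^{n,m}$ are flat;
\item $|\E h^n-\E h^0|^2=o(N)$;
\item $\Cov(w^{n,\alpha},w^{n,\alpha'})-\Cov(w^{0,\alpha},w^{0,\alpha'})$ is flat for all $\alpha,\alpha'$.
\end{itemize}
This is trivial for $t=0$. Assume it for some $t$.

\medskip\noindent\emph{Step 1: single samples.}
By (\ref{eq:jac}), $h^0,\ldots,h^t$ are regular. Then (\ref{eq:clt}) and the hypotheses on means and covariances give (i). By (i) and (\ref{eq:moments}), the factors $R^{t,h}$ and $R^{t,y}$ are centred, $|\E\tilde r^t|^2=o(N)$, and the diagonal part of $\Cov(\tilde r^t)-D$ is negligible.

\medskip\noindent\emph{Step 2: propagators.}
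Let $A$ be deterministic and flat, and let $m<t$. The word $AR^{t,h}P^{t,m}$ has negligible mean, by Lemma \ref{lem:word}(ii) applied to $P^{t,m}$. Each of its factors has a flat suffix, so by Lemma \ref{lem:word}(i) the word is flat. Hence $A\tilde r^t$ is regular. The choice $A=J$ shows that all $P^{t+1,m}$ are flat.

\medskip\noindent\emph{Step 3: covariance with the Gaussian inputs.}
We have
\[
\Cov(\tilde r^t,\gamma)=\E\nabla\tilde r^t=\sum_\alpha\E[R^{t,\alpha}\nabla w^{t,\alpha}].
\]
The terms $\alpha=h,y$ are negligible by Lemma \ref{lem:word}(ii). So $\Cov(\tilde r^t,y)$ and $\Cov(\tilde r^t,\beta^\star)$ are negligible. Likewise $\Cov(\tilde r^t,\omega)$ and $\Cov(\tilde r^t,\omega')$ are bounded diagonal matrices up to negligible errors.

\medskip\noindent\emph{Step 4: different samples decorrelate.}
We show that $\off\Cov(\tilde r^t)$ is negligible. Let $\bar w_i,\Sigma_i$ be the mean and covariance of $w_i^0$, and set
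\[
\varphi_i(w)=\int_0^1\E\,\nabla\tilde r_i\big(\bar w_i+\vartheta(w-\bar w_i)+\sqrt{1-\vartheta^2}(w_i^0-\bar w_i)\big)\,d\vartheta .
\]
This is the Ornstein--Uhlenbeck solution of Stein's equation,
\[
\tilde r_i(w)=(w-\bar w_i)\cdot\varphi_i(w)-\operatorname{tr}\big(\Sigma_i\nabla\varphi_i(w)\big).
\]
The functions $\varphi_i$ and their first two derivatives are bounded, and $\E\varphi_i(w_i^0)=\E\nabla\tilde r_i(w_i^0)$. Write $\varphi^\alpha=(\varphi_i^\alpha(w_i^t))_i$ and $\Phi^\alpha=\diag\varphi^\alpha$. By (i), the factors $\Phi^h$ and $\Phi^y$ are centred.

Put $\Gamma^{\alpha\alpha'}=\Gamma(w^{t,\alpha},w^{t,\alpha'})$. Multiply Stein's equation at $w_i^t$ by $\tilde r_j^t-\E\tilde r_j^t$, take expectations, and apply (G1) to $w_i^{t,\alpha}$. This gives
\[
\Cov(\tilde r^t)=\sum_{\alpha,\alpha'}\E[\Phi^\alpha\Gamma^{\alpha\alpha'}R^{t,\alpha'}]+\Cov(\varepsilon,\tilde r^t),
\]
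where
\[
\varepsilon_i=(\E w_i^t-\bar w_i)\cdot\varphi_i+\sum_{\alpha,\alpha'}(\Gamma_{ii}^{\alpha\alpha'}-\Sigma_i^{\alpha\alpha'})\partial_{\alpha'}\varphi_i^\alpha .
\]
By (\ref{eq:conc}) and the induction hypothesis, $\E|\varepsilon|^2=o(N)$. Since $\sum_j\Cov(\varepsilon_i,\tilde r_j^t)^2\leq\|\Cov\tilde r^t\|\op\E\varepsilon_i^2$, the matrix $\Cov(\varepsilon,\tilde r^t)$ is negligible. Moreover $\off\Gamma^{\alpha\alpha'}$ is flat, by (\ref{eq:conc}), the induction hypothesis and $\delta\to0$.

Suppose first that $\alpha\in\{\omega,\omega'\}$. If $\alpha'\neq h$, then $\Gamma^{\alpha\alpha'}$ is diagonal. If $\alpha'=h$, then by (\ref{eq:jac}) the transpose of the term is $\sum_{m<t}\E[R^{t,h}P^{t,m}R^{m,\alpha}\Phi^\alpha]$. This is negligible by Lemma \ref{lem:word}(ii).

Now let $\alpha\in\{h,y\}$, so that $\Phi^\alpha$ is centred. Apply (G1) to $\varphi^\alpha_i$ and $(\Gamma^{\alpha\alpha'}R^{t,\alpha'})_{ij}$, as in (\ref{eq:ibp}). The product of the means is negligible. The matrix $\Gamma^{\alpha\alpha'}$ is an average of sums of words, each with a left half from $(\nabla w^{t,\alpha})(\gamma_\vartheta)$ and a right half from $(\nabla w^{t,\alpha'})(\gamma)\T$. The derivative can fall in three places.

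\emph{On $R^{t,\alpha'}$.} This gives the expectation of $\Gamma^{\alpha\alpha'}\odot M$ with $M$ bounded. Its off-diagonal part is negligible by (F3).

\emph{On a factor in a left half.} The prefix is flat, so the contribution is negligible as in (\ref{eq:ibp}).

\emph{On a factor $\diag\chi$ in a right half.} This occurs only for $\alpha'=h$. Let $m$ be the time index of the factor and $W_1$ its prefix. The contribution is an average of
\begin{equation}
\E\big[\big(W_1\odot\Gamma(\varphi^\alpha,\chi)\big)(P^{t,m})\T R^{t,h}\big]. \label{eq:third}
\end{equation}
Within $W_1$, the factors from the left half have flat prefixes, and those from the right half have flat suffixes $(P^{m,m'})\T$. So $W_1-\E W_1$ is flat. By the chain rule, $\Gamma(\varphi^\alpha,\chi)$ is an average of sums of matrices $\Delta_1M\Delta_2$. Here $\Delta_1,\Delta_2$ are factors and
\[
M=(\nabla w^{t,\alpha_1})(\gamma_{\vartheta'})\,(\nabla w^{m,\alpha_2})(\gamma)\T,
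\]
with $\gamma_{\vartheta'}$ built from a further independent copy. The matrix $M-\E M$ is flat too. By (F3) we may therefore replace $W_1\odot(\Delta_1M\Delta_2)$ by $\Delta_1Y\Delta_2$, where $Y=\E W_1\odot\E M$ is deterministic, at a negligible cost. The transpose of (\ref{eq:third}) becomes an average of terms
\[
\E[R^{t,h}P^{t,m}\Delta_2Y\T\Delta_1].
\]
The factor $R^{t,h}$ is centred. By (F4), every factor of $P^{t,m}\Delta_2Y\T\Delta_1$ has a flat prefix. So Lemma \ref{lem:word}(ii) shows that these terms are negligible. This completes Step 4 and proves (ii).

\medskip\noindent\emph{Step 5: closing the induction.}
By (ii) and (\ref{eq:iter}), $|\E h^{t+1}-\E h^0|^2=o(N)$, and the covariance of $(h^{t+1},y)$ differs negligibly from that of $(h^0,y)$. By Step 3, $\Cov(h^{t+1},\omega)$ and $\Cov(h^{t+1},\omega')$ equal $J$ times a bounded diagonal matrix, up to negligible errors. So they are flat. Together with Step 2, this closes the induction.

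For (iii), (G1) gives
\[
\Cov(h_i^n,\tilde r_i^t)=\sum_\alpha\E[\Gamma(h^n,w^{t,\alpha})_{ii}R_{ii}^{t,\alpha}].
\]
By (\ref{eq:conc}), on average over $i$ this may be replaced by $\sum_\alpha\Cov(h_i^n,w_i^{t,\alpha})\,\E R_{ii}^{t,\alpha}$. For $\alpha=h,y$ the second factor is small, and for $\alpha=\omega,\omega'$ the first is. For (iv), Step 2 with $A=H$ shows that $\beta^{t+1}$ is regular. Now use (\ref{eq:clt}) and (ii).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $\epsilon\in(0,1)$ and an integer $T\geq1$. In this appendix, constants $C$ do not depend on $\epsilon$ or $T$. The terms $o(1)$ may depend on both.

\subsection{Smoothing}

We construct functions $\tilde r_i$ as in Appendix \ref{app:SE} such that, for each fixed $t$,
\begin{equation}
\frac1N\sum_i\E\big(r_i(h_i^t,y_i,s_i)-\tilde r_i^t\big)^2\leq\epsilon^2+o(1). \label{eq:smooth}
\end{equation}
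Call sample $i$ good if $|b_i|+|\E h_i^\circ|+|\E y_i|\leq K$, where $K$ is large. At most $CN/K^2$ samples are bad. For these we take $\tilde r_i=\sqrt{D_i}\,\omega'_i$.

On good samples, $\tau_i$ and the mean and covariance of $(h_i^\circ,y_i)$ range over a compact set. By (M), the variables $\mathsf s(y,\omega)$ and $f(\tau,h,\mathsf s(y,\omega))$ depend continuously on these parameters, in probability and in $L^2$ respectively. A finite covering argument now gives, for any $\epsilon'>0$, a finite family of smooth compactly supported functions with the following property. Each good sample has members $\tilde f_i,\tilde{\mathsf s}_i$ of the family with
\begin{equation}
\E\big(\tilde f_i(h_i^\circ,y_i,\omega_i)-f(\tau_i,h_i^\circ,s_i)\big)^2\leq\epsilon'^2,\qquad
\mathbb P\big(|\tilde{\mathsf s}_i(y_i,\omega_i)-s_i|>\epsilon'\big)\leq\epsilon' . \label{eq:family}
\end{equation}
Subtract from $\tilde f_i$ its projection
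\[
\Pi_i\tilde f_i=\E\tilde f_i+\E[\partial_h\tilde f_i](h-\E h_i^\circ)+\E[\partial_y\tilde f_i](y-\E y_i).
\]
The result is within $\epsilon'$ of $r_i^\circ-\Pi_ir_i^\circ$ in $L^2$. Adjust its variance to $D_i$, by scaling it down or by adding a multiple of $\omega_i'$. This defines $\tilde r_i$, and (\ref{eq:moments}) holds. Since $\delta\to0$, the left side of (\ref{eq:smooth}) for $t=0$ is at most $C(\epsilon'+K^{-2})+o(1)$.

For general $t$, Lemma \ref{lem:SE}(i) and the second part of (\ref{eq:family}), used with arbitrary $K$ and $\epsilon'$, give
\begin{equation}
\frac1N\sum_id\big((w_i^t,s_i),(w_i^0,s_i)\big)\to0 . \label{eq:withs}
\end{equation}
On good samples, $(r_i-\tilde r_i)^2$ belongs to a locally equicontinuous family of functions of $(w,s)$. It is uniformly integrable by (M) and (G2), as long as $\E h_i^t$ stays bounded. Hence its expectations at times $t$ and $0$ differ by $o(1)$ for all but $o(N)$ good samples.

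The remaining samples are controlled as follows. The function $r_i$ is $L$-Lipschitz in $h$. By Lemma \ref{lem:SE}(i) and $\delta\to0$, for every set $\mathcal B$ of samples,
\[
\sum_{i\in\mathcal B}\E\big[(r_i^\circ)^2+(h_i^t-h_i^0)^2+(\tilde r_i^t)^2\big]\leq C|\mathcal B|+o(N).
\]
Choosing $K$ large and $\epsilon'$ small proves (\ref{eq:smooth}).

\subsection{Convergence of the iteration}

Put $\dot h^t=h^{t+1}-h^t$, $\dot r^t=\tilde r^t-\tilde r^{t-1}$ and
\[
V_t=\frac1N\sum_i\kappa_i\E(\dot h_i^t)^2 .
\]
Let $1\leq t\leq T$. By Lemma \ref{lem:SE}, all these increments have mean square at most $(C+o(1))N$. By parts (ii) and (iii) of that lemma,
\[
\sum_i|\E\dot h_i^t\dot r_i^t|+\sum_i|\E\dot h_i^{t-1}\dot r_i^t|=o(N).
\]
Since $\dot h^t=J\dot r^t$, inequality (\ref{eq:Q}) gives
\begin{equation}
V_t\leq\frac1N\sum_i\tau_i\E(\dot r_i^t)^2+o(1). \label{eq:V1}
\end{equation}

Next let $F_i=f(\tau_i,h_i^t,s_i)-f(\tau_i,h_i^{t-1},s_i)$. This is the increment of $\psi(s_i,\cdot)$ between two points that differ by $\dot h_i^{t-1}-\tau_iF_i$. Since $0<\psi'\leq L$,
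\[
F_i(\dot h_i^{t-1}-\tau_iF_i)\geq F_i^2/L .
\]
Take expectations and average over $i$. By (\ref{eq:smooth}) we may replace $F_i$ by $a_i\dot h_i^{t-1}+\dot r_i^t$ at a cost $C\epsilon+o(1)$. The left side then becomes $Q_i(\dot h_i^{t-1},\dot r_i^t)$. Dropping the cross terms gives
\begin{equation}
V_{t-1}-\frac1N\sum_i\tau_i\E(\dot r_i^t)^2\geq\frac{\E|\dot r^t|^2}{LN}-C\epsilon-o(1). \label{eq:V2}
\end{equation}
Combine (\ref{eq:V1}) and (\ref{eq:V2}) and sum over $t$, using $V_T\geq0$ and $V_0\leq C+o(1)$. It follows that some $t\in\{1,\ldots,T\}$ satisfies
\[
N^{-1}\E|\dot r^t|^2\leq C(T^{-1}+\epsilon)+o(1).
\]

For this $t$, apply (\ref{eq:lin}) with $e=b+cy+\tilde r^{t-1}$. It gives $f'=ah^t+e$, $X\beta^t=h^t-\tau f'$ and $X\T f'+\Omega\beta^t=0$. We have
\[
f(\tau_i,h_i^t,s_i)-f_i'=r_i(h_i^t,y_i,s_i)-\tilde r_i^{t-1}.
\]
Since $\psi$ is Lipschitz, the vector $g_i=\psi(s_i,x_i\cdot\beta^t)-f_i'$ obeys
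\begin{equation}
N^{-1}\E|g|^2\leq C(T^{-1}+\epsilon)+o(1). \label{eq:grad}
\end{equation}
The gradient of the objective (\ref{eq:map}) at $\beta^t$ is $X\T g$.

\subsection{Stability}

Fix $\nu\in(0,1)$. We have $\E|X\beta^t|^2\leq(C+o(1))N$, and by (M) the laws of the $s_i$ are tight on average over $i$. By Markov's inequality there is a compact set, independent of $T$ and $\epsilon$, with the following property. With probability at least $1-\nu-o(1)$ it contains $(s_i,x_i\cdot\beta^t)$ for all but $N/(2L)$ samples.

Let $|u|^2+|Xu|^2=\nu^2N$. At most $N/(2L)$ samples have $|x_i\cdot u|>\sqrt{2L}$. On the samples that survive both exclusions, $\psi'$ is bounded below between $x_i\cdot\beta^t$ and $x_i\cdot(\beta^t+u)$. By convexity and (R), the objective at $\beta^t+u$ exceeds its value at $\beta^t$ by at least
\[
c_\nu\nu^2N-|g|\nu\sqrt N ,
\]
where $c_\nu>0$ does not depend on $T$, $\epsilon$ or $u$. By (\ref{eq:grad}) we can choose $T$ and $\epsilon$ so that this is positive with probability at least $1-\nu-o(1)$. On the intersection of the two events a minimizer exists, and
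\[
|\hat\beta-\beta^t|^2+|X(\hat\beta-\beta^t)|^2\leq\nu^2N .
\]
It is unique because $\psi'>0$ and $\Omega+X\T X\succ0$. We may take $c_\nu\leq1$, and then also $|\hat h-h^t|^2\leq C\nu^2N$.

Since $\nu$ is arbitrary, (a) follows from (\ref{eq:withs}), and (b) from Lemma \ref{lem:SE}(iv). For (c), replace $\hat h,\hat\beta,s_i$ by $h^t,\beta^t,\tilde{\mathsf s}_i$, discarding the bad samples in the first average. The averages are then $O(N^{-1/2})$-Lipschitz functions of $\gamma$, so their variances vanish. In the setting of (d), strong convexity gives $|\hat\beta-\beta^t|\leq L^2|g|$ everywhere. So (d) follows from (\ref{eq:grad}), Lemma \ref{lem:SE}(ii) and Cauchy--Schwarz. \qed

\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

\subsection{Existence}

Put $K=XX\T/2\eta$, $\tau_0=L^2/2\eta$ and $q=L\tau_0/(1+L\tau_0)<1$. We apply Brouwer's theorem on the box $\tau_i\in[0,\tau_0]$, $\sigma_i^2\in[0,U\tau_0]$, with the constant $U$ chosen below.

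Given $(\tau,\sigma^2)$, let $F_i(m)=\E f(\tau_i,m+\sigma_iz,s_i)$, with $z$ standard normal and independent of $s_i$. Then $0<F_i'\leq L/(1+L\tau_i)$. So $\bar\xi_i=m-\tau_iF_i(m)$ is an increasing bijection of $m$, and $F_i$ is an increasing $L$-Lipschitz function of $\bar\xi_i$. Write this function as $\bar\ell_i'(\bar\xi_i)$. Minimizing the strongly convex function $\sum_i\bar\ell_i(x_i\cdot\beta)+\eta|\beta|^2$ shows that
\begin{equation}
m-\tau F(m)=-KF(m) \label{eq:mean}
\end{equation}
has a unique solution $m\in\R^N$, continuous in $(\tau,\sigma^2)$. Define $c_i=0$ and
\[
a_i=F_i'(m_i),\qquad\lambda_i=\frac{a_i}{1-a_i\tau_i}\leq L,\qquad b_i=F_i(m_i)-a_im_i,
\]
\[
D_i=\Var f(\tau_i,m_i+\sigma_iz,s_i)-a_i^2\sigma_i^2 .
\]
The continuous map
\[
\tau_i\mapsto x_i\cdot\Big(2\eta I+\sum_{j\neq i}\lambda_jx_jx_j\T\Big)^{-1}x_i,\qquad
\sigma_i^2\mapsto\min\Big\{\sum_jJ_{ij}^2D_j,\ U\tau_i\Big\}
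\]
sends the box to itself, so it has a fixed point. There $J_{ii}=0$, and (\ref{eq:mean}) and (\ref{eq:lin}) give $m=Jb$. All of (\ref{eq:TAP}) follows once we show that the truncation at $U\tau_i$ is inactive.

We first bound $D_i$. Let $\bar\psi(\xi)=\E\psi(s_i,\xi)$, and let $\xi$ solve $\xi+\tau_i\bar\psi(\xi)=h$. Monotonicity of $\psi$ gives
\[
|f(\tau_i,h,s_i)-\bar\psi(\xi)|\leq|\psi(s_i,\xi)-\bar\psi(\xi)|.
\]
So by (V) the variance of $f$ at fixed $h$ is at most $L$. The function $\bar f(h)=\E f(\tau_i,h,s_i)$ has $0\leq\tau_i\bar f'\leq q$ and mean slope $a_i$. The Gaussian Poincar\'e inequality for $\bar f(h)-a_ih$, together with $\sigma_i^2\leq U\tau_i$, gives
\[
D_i\leq L+\sigma_i^2\Var\bar f'\leq L+Ua_i(q-a_i\tau_i)\leq L+qU\kappa_i .
\]

Taking $e$ to be the $i$th unit vector in (\ref{eq:Q}) gives $\sum_j\kappa_jJ_{ij}^2\leq\tau_i$. Also $\sum_jJ_{ij}^2\leq C(G^2)_{ii}\leq C_1\tau_i$, with $C_1$ independent of $U$. Therefore
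\[
\sum_jJ_{ij}^2D_j\leq(C_1L+qU)\tau_i=U\tau_i\qquad\text{for }U=C_1L/(1-q).
\]

For admissibility it remains to bound $b$. Put $F=F(m)$ and $F^0=F(0)$. By (M), $|F^0|^2\leq CN$. Since $F_i$ is an increasing $L$-Lipschitz function of $\bar\xi_i$, (\ref{eq:mean}) gives
\[
|F-F^0|^2\leq L(\tau F^0-KF)\cdot(F-F^0)\leq2L\tau_0|F||F^0| .
\]
Hence $|F|$, $|m|$ and $|b|$ are $O(\sqrt N)$.

\subsection{Sufficiency and necessity of incoherence}

For an exact solution $J=-\rho(\off G)\rho$, which is flat by (\ref{eq:inc}). Put $D'=\rho^2D$. By (F4), $\off JDJ$ is flat as soon as $\off GD'G$ is. The resolvent expansion gives
\[
G(\Lambda+\epsilon D')=G-\epsilon GD'G+O(\epsilon^2)
\]
in operator norm. So (\ref{eq:inc}) implies $\limsup\|\off GD'G\|_4\leq C\epsilon$ for every $\epsilon>0$. As $y$ is deterministic, $\delta\to0$. This proves (ii).

Suppose now that (\ref{eq:inc}) fails along some sequence of bounded weights $\lambda_i$. Since $G$ is Lipschitz in $\Lambda$, we may assume that they lie in a fixed compact interval $\mathcal J\subset(0,\infty)$. Take $\beta^\star=0$, $y_i=o_i=\lambda_i$, and
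\[
\mathsf s(y,\omega)=(y\text{ clipped to }\mathcal J,\ \sgn\omega),\qquad\ell(s,\xi)=\tfrac12s^{(1)}\xi^2-s^{(2)}\xi .
\]
Conditions (M) and (V) hold. Equations (\ref{eq:TAP}) force the weights of the linear model to be these $\lambda_i$. They then determine $\tau_i$, $b_i=0$ and $D_i=\rho_i^{-2}$. By (\ref{eq:lin}),
\[
\hat h_i=\rho_i\sum_{j\neq i}G_{ij}\sgn\omega_j .
\]
This variable is uniformly sub-Gaussian, with fourth cumulant $-2\rho_i^4\sum_{j\neq i}G_{ij}^4$. Conclusion (a) would force the average of these cumulants to vanish. That would give $\|\off G\|_4\to0$, a contradiction. \qed

\section{Proofs for the specific data matrices}\label{app:iso}

\begin{proof}[Proof of Theorem \ref{thm:iso}]
For $\eta>0$, (R) holds because $X$ is bounded and any half of the samples determines the intercept. In both cases admissibility follows from (R) and $\lambda>0$.

Adding the intercept column changes $G$ by a matrix of rank at most one and norm at most $1/\lambda$. So $J-j(XX\T)$ is negligible. For $\eta=0$, (R) keeps the nonzero eigenvalues of $XX\T$ away from zero, so $j$ is continuous on a fixed compact set containing the spectrum. By isotropy and polynomial approximation, $\phi(XX\T)-\langle\phi\rangle I$ is flat for every continuous $\phi$.

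By (\ref{eq:scalar}), $J$ is therefore flat. Likewise $\Cov(h^\circ)$, $\Cov(h^\circ,y)$ and $\Cov(y)$ differ by flat matrices from their scalar values times $I$. Since the intercept is unpenalized, $G\one=\one/\lambda$ and $J\one=-\one/a$. The equation $\E f=0$ gives $b+c\beta_0^\star=-a\E h$, so $\E h_i^\circ=\E h$ for all $i$.

Thus the law of $(h_i^\circ,y_i)$ has bounded parameters, and it tends to that of $(h,y)$ for all but $o(N)$ samples. Write this pair as its mean plus the square root of its covariance times a standard normal pair. Then $\Pi_ir_i^\circ$ is also the projection of $r_i^\circ$ onto the affine functions of that standard pair. So the $i$th summand in $\delta$ is continuous in the parameters, and it vanishes at the scalar solution. This proves (i).

For the models in (ii), $\langle j\rangle=0$ determines $\tau$, and the other equations are then solved explicitly. By (\ref{eq:lin}), $\hat h=-Js/\rho$. The fourth-cumulant argument of Appendix \ref{app:fixed} shows that $J$ is flat. So $\phi(XX\T)-\langle\phi\rangle I$ is flat for all the functions $\phi(k)=k/(2\eta+\lambda k)$. Together with the constants, these span a dense subspace of $C[0,L^2]$, because a measure that annihilates them has vanishing Stieltjes transform. Isotropy follows.
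\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
For unit vectors $u,u'$, the variable $u\cdot Xu'$ is a centred $L/\sqrt p$-Lipschitz function of $(g_i)$. Gaussian concentration and a net give $\|X\|\op\leq C$, except with probability $e^{-N}$. On this event $G$ and $H$ are Lipschitz in $\Lambda$. So it suffices to treat a net of $e^{CN}$ weight matrices with entries in a compact subset of $(0,\infty)$.

For each such $\Lambda$, put $Y=\Lambda^{1/2}X$. Then
\[
\Lambda^{1/2}G\Lambda^{1/2}=I-2\eta(2\eta I+YY\T)^{-1},\qquad H\rho^{-1}\Lambda^{1/2}=(2\eta I+Y\T Y)^{-1}Y\T .
\]
Both matrices are globally Lipschitz in $Y$ for the Frobenius norm. Let $M$ be the off-diagonal part of the first, or the whole of the second. Flipping the sign of one row of $X$ shows that each entry of $M$ has mean zero. By (G2), each entry then has fourth moment $O(N^{-2})$.

The statistic $(N^{-1}\sum M_{ij}^4)^{1/4}$ thus has mean $O(N^{-1/4})$. It is an $O(N^{-3/4})$-Lipschitz function of $(g_i)$, so it exceeds any fixed $\epsilon>0$ with probability at most $e^{-c_\epsilon N^{3/2}}$ for large $N$. A union bound over the net and the Borel--Cantelli lemma complete the proof.
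\end{proof}

\end{document}
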